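\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zon}{\{0,1\}^n}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mintitle}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Approximation and Learning of Submodular Functions\\ Using Juntas and Sparse Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how concisely a submodular function $f:\zon\to[0,1]$ can be approximated under the uniform distribution. \citet{FKV13} proved that a decision tree of depth $O(1/\eps^2)$ achieves $\ell_2$-error $\eps$. We show that the tree need not be adaptive: $f$ is $\eps$-close to a submodular function of $\lceil 3/\eps^2\rceil$ variables. It is also $\eps$-close to a polynomial of degree $O(\eps^{-4/5})$ with $2^{O(\eps^{-4/5})}$ terms. These bounds are optimal up to constants and remove the logarithmic factors from the best previous ones \citep{FV15,FV16}.

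For $\ell_1$-error the necessary degree was only known to lie between $\Omega(\eps^{-2/3})$ and $\tilde O(\eps^{-4/5})$. We prove that it is $\tilde\Theta(\eps^{-3/4})$, which answers a question of \citet{FKV17} up to logarithmic factors. More generally, the exponent for $\ell_q$-error with $1\le q\le 2$ is $\max\{3/4,\,2q/(2q+1)\}$.

The same exponents govern learning. We give PAC algorithms whose dependence on $\eps$ is $2^{O(\eps^{-4/5})}$ in $\ell_2$ and $2^{\tilde O(\eps^{-3/4})}$ in $\ell_1$. The first matches a known lower bound. The second matches a new one, which holds for monotone functions and allows value queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

A set function is submodular if the marginal value of an element can only decrease as the set grows. Cut functions, matroid ranks, coverage functions and entropies have this property, and it is the usual model of diminishing returns in economics. A submodular function may take exponentially many bits to describe. It is therefore natural to ask how much of it must be stored, or observed, to predict its value on a typical input.

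The learning version of this question goes back to \citet{BH18}, who showed that it is intractable when the input distribution is arbitrary. Under the uniform distribution the picture is different. The main theorem of \citet{FKV13} says that every submodular $f:\zon\to[0,1]$ is within $\ell_2$-distance $\eps$ of a decision tree of depth $O(1/\eps^2)$. Such a tree reads $2^{O(1/\eps^2)}$ variables in total, has degree $O(1/\eps^2)$, and has spectral $\ell_1$ norm $2^{O(1/\eps^2)}$. Later, \citet{FV16} reduced the number of variables to $O(\eps^{-2}\log(1/\eps))$, and \citet{FV15} reduced the degree to $O(\eps^{-4/5}\log(1/\eps))$.

Less was known about $\ell_1$-error, which is the measure used in agnostic learning and private data release. The best degree lower bound was $\Omega(\eps^{-2/3})$ \citep{FKV13}, and the best upper bound was the one inherited from $\ell_2$. \citet{FKV17} list the $\ell_1$ degree as an open problem. In this paper we obtain optimal bounds in $\ell_2$, and we show that in $\ell_1$ neither of the known exponents is the right one.

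\subsection{Our Results}\label{sec:results}

We first describe the approximations, then the algorithms they lead to, and then the matching lower bounds. All norms refer to the uniform distribution, and $\eps\in(0,1/2)$. For $q\in[1,2]$ let
\[
\alpha(q)=\max\Big\{\frac34,\ \frac{2q}{2q+1}\Big\}.
\]
Thus $\alpha(q)=3/4$ for $q\le 3/2$, and $\alpha(2)=4/5$.

\mintitle{Structural results:} Our first theorem replaces the decision tree of \citet{FKV13} by one that asks the same questions on every path.

\begin{theorem}\label{th:junta}
For every submodular $f:\zon\to[0,1]$ there is a submodular $g:\zon\to[0,1]$ that depends on at most $\lceil 3/\eps^2\rceil$ variables and satisfies $\|f-g\|_2\le\eps$.
\end{theorem}

Only the constant can be improved, even if adaptivity is allowed. Indeed, a tree of depth $k$ leaves at least $k$ variables of $\frac1{2k}\sum_{i\le 2k}x_i$ unread, so its squared error is at least $1/(16k)$.

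Theorem~\ref{th:junta} follows from the inequality $\sum_i\|\partial_i f\|_q\le 4q$, valid for all positive integers $q$ (Theorem~\ref{th:norms}). The norms in this sum are not raised to the power $q$. Hence the $i$-th largest of them is $O(q/i)$, as it would be for a linear function. This decay also gives the optimal polynomial approximation in $\ell_2$.

\begin{theorem}\label{th:sparse}
For every submodular $f:\zon\to[0,1]$ there is a polynomial $p$ with $\|f-p\|_2\le\eps$ that depends on $O(\eps^{-2})$ variables, has degree $O(\eps^{-4/5})$, and has $2^{O(\eps^{-4/5})}$ non-zero Fourier coefficients. Its spectral $\ell_1$ norm is $2^{O(\eps^{-4/5})}$.
\end{theorem}

The degree matches the lower bound of \citet{FV15}. The other two bounds are optimal up to the constant in the exponent (Lemma~\ref{lem:spectral-lb}). In weaker norms the degree is polynomially smaller.

\begin{theorem}\label{th:lq}
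For every $q\in[1,2]$ and every submodular $f:\zon\to[0,1]$ there is a polynomial $p$ of degree $O(\eps^{-\alpha(q)}\log^2(1/\eps))$ with $\|f-p\|_q\le\eps$. For $q=1$, degree $O(\eps^{-3/4}\log(1/\eps))$ suffices.
\end{theorem}

\mintitle{Algorithmic applications:} The polynomials above can be found from random examples.

\begin{theorem}\label{th:pac}
Submodular functions $f:\zon\to[0,1]$ can be PAC learned from $L\log n$ uniform random examples in time $L\cdot\tilde O(n^2)$, where
\begin{enumerate}
\item $L=2^{O(\eps^{-4/5})}$ for $\ell_2$-error $\eps$;
\item $L=2^{\tilde O(\eps^{-\alpha(q)})}$ for $\ell_q$-error $\eps$, for any $q\in[1,2]$.
\end{enumerate}
\end{theorem}

The best previous bound was $L=2^{\tilde O(\eps^{-4/5})}$ in each of these norms \citep{FV15}. That work also shows that $2^{\Omega(\eps^{-4/5})}$ examples are needed in $\ell_2$. There are corresponding gains in the agnostic model.

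\begin{theorem}\label{th:agnostic}
Submodular functions with range $[0,1]$ can be learned agnostically over the uniform distribution with excess $\ell_1$-error $\eps$ from random examples in time $n^{O(\eps^{-3/4}\log(1/\eps))}$. With value queries, they can be learned agnostically with excess $\ell_2$-error $\eps$ in time $\poly(n)\cdot 2^{O(\eps^{-4/5})}$.
\end{theorem}

\mintitle{Lower bounds:} The exponent $\alpha(q)$ is optimal for both approximation and PAC learning.

\begin{theorem}\label{th:lower}
Let $q\in[1,2]$, let $\eps$ be sufficiently small, and put $b=(\eps\log(1/\eps))^{-\alpha(q)}$. For some $n=O(1/\eps)$ the following statements hold.
\begin{enumerate}
\item Learning monotone submodular functions $\zon\to[0,1]$ to $\ell_q$-error $\eps$ takes $2^{\Omega(b)}$ value queries.
\item There is a monotone submodular $f:\zon\to[0,1]$ such that every $p$ with $\|f-p\|_q\le\eps$ has $2^{\Omega(b)}$ non-zero Fourier coefficients and degree $\Omega(b/\log(1/\eps))$.
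\end{enumerate}
\end{theorem}

For $q=1$ this raises the $2^{\Omega(\eps^{-2/3})}$ bound of \citet{FKV13} to $2^{\tilde\Omega(\eps^{-3/4})}$. Their construction hides arbitrary bits in the middle layer of the cube, which has measure $\Theta(1/\sqrt n)$. We use exponentially many overlapping blocks of about $n^{3/4}$ variables, and hide bits in one far-from-central layer of each block. Together these layers cover a constant fraction of the cube. The main difficulty is to keep the function bounded without losing submodularity.

For $q<2$, our upper and lower bounds on the degree, and on the logarithm of the learning complexity, still differ by a power of $\log(1/\eps)$.

\subsection{Related Work}\label{sec:related}

The decision trees of \citet{FKV13} are built on a decomposition into Lipschitz pieces due to \citet{GHRU11}. The first dimension-free degree bound, $O(1/\eps^2)$, was proved by \citet{CKKL12} through noise stability. Juntas of size $O(1/\eps^2)$ were known for the subclass of coverage functions \citep{FK14}. For general submodular functions, $O(\eps^{-2}\log(1/\eps))$ is the bound quoted in recent work on testing \citep{PY26}, and \citet{HP26} extend it to $k$-submodular functions.

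Our upper bounds owe most to \citet{FV15,FV16}. They compare the uniform distribution with a sparser one through the boosting lemma of \citet{GV06}, and they deduce that only $O(\log(1/\delta)/a)$ variables satisfy $\Pr[|\partial_if|\ge a]\ge\delta$. Theorem~\ref{th:norms} makes the same comparison for moments, which avoids choosing a threshold and a failure probability. Writing a random set as a union of sparser ones is a standard device \citep{BT87}. The use of second derivatives to bound Fourier tails, and the case $q=1$ of Lemma~\ref{lem:second}, are from \citet{FV15}. Truncating a noisy copy of $f$ to get an $\ell_1$ approximation is the method of \citet{FKV17}. We add a first-order correction to that copy.

Our lower bound uses the layer perturbation of \citet{FKV13} inside each block. The choice of many rarely active random blocks is modeled on the random DNF of \citet{Tal96}, which \citet{FV15} applied to XOS functions. The combination of expansion and truncation is in the spirit of the matroids of \citet{BH18}.

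\section{Preliminaries}\label{sec:prelims}

We identify $x\in\zon$ with the set $\{i:x_i=1\}$, and write $|x|$ for its size and $x+i$ for $x\cup\{i\}$. We let $\|f\|_q=(\E|f(x)|^q)^{1/q}$ for uniform $x$. This is non-decreasing in $q$. Constants hidden in asymptotic notation are absolute.

\mintitle{Submodularity.} Let $\partial_if(x)=f(x\cup\{i\})-f(x\setminus\{i\})$, and let $\partial_{ij}f=\partial_i\partial_jf$ for $i\ne j$. The function $f$ is \emph{submodular} if $\partial_{ij}f\le0$ for all $i\neq j$, that is, if every $\partial_if$ is non-increasing. It is \emph{supermodular} if $-f$ is submodular, and \emph{monotone} if $\partial_if\ge0$ for all $i$.

For $J\subseteq[n]$, let $f_J$ be the function obtained by averaging $f$ over the variables outside $J$. Since $f_J$ is an average of restrictions of $f$, it inherits submodularity and the range $[0,1]$.

\mintitle{Fourier analysis.} Write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{|x\cap S|}$ and $\hat f(S)=\E[f\chi_S]$. The degree of $f$ is the largest $|S|$ with $\hat f(S)\ne0$, and its spectral $\ell_1$ norm is $\|\hat f\|_1=\sum_S|\hat f(S)|$. We use Parseval's identity together with
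\begin{equation}\label{eq:fourier}
f_J=\sum_{S\subseteq J}\hat f(S)\chi_S,\qquad
\partial_if=-2\sum_{S\ni i}\hat f(S)\chi_{S\setminus\{i\}},\qquad
\partial_{ij}f=4\sum_{S\ni i,j}\hat f(S)\chi_{S\setminus\{i,j\}}.
\end{equation}
For submodular $f$ the function $\partial_{ij}f$ has constant sign, so $\|\partial_{ij}f\|_1=4|\hat f(\{i,j\})|$.

\mintitle{Learning models.} A PAC learner for a class $\mathcal F$ receives examples $(x,f(x))$ with $x$ uniform and $f\in\mathcal F$. With probability at least $2/3$ it must output $h$ with $\|f-h\|_q\le\eps$. An agnostic learner is given an arbitrary $f:\zon\to[0,1]$ and must achieve $\|f-h\|_q\le\inf_{g\in\mathcal F}\|f-g\|_q+\eps$. A learner with value queries may choose the points $x$ adaptively.

\section{Approximation of Submodular Functions by Juntas}\label{sec:junta}

All of our upper bounds rest on the following inequality.

\begin{theorem}\label{th:norms}
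For every submodular $f:\zon\to[0,1]$ and every integer $q\ge1$,
\[
\sum_{i=1}^n\|\partial_if\|_q\le\frac{2}{1-2^{-1/q}}\le 4q .
\]
\end{theorem}

\begin{proof}
Let $u_i=\max\{\partial_if,0\}$. This function is non-negative, non-increasing and independent of $x_i$. Fix $x$, and remove from it, one at a time, the elements $i$ with $u_i(x)>0$. By submodularity, removing $i$ lowers $f$ by at least $u_i(x)$. Hence
\begin{equation}\label{eq:self}
\sum_ix_iu_i(x)\le1\qquad\text{for all }x.
\end{equation}

Let $p=1-2^{-1/q}$. Let $X^1,\dots,X^q$ be independent random sets, each containing every element independently with probability $p$. Their union $X$ is uniform, and $u_i(X)^q\le u_i(X^1)\cdots u_i(X^q)$. Taking expectations and $q$-th roots gives
\[
\|u_i\|_q\le\E[u_i(X^1)]=\frac1p\,\E[X^1_i\,u_i(X^1)].
\]
By \eqref{eq:self}, $\sum_i\|u_i\|_q\le1/p$. Applying this to the submodular function $x\mapsto f([n]\setminus x)$ gives the same bound for the negative parts of the derivatives. The triangle inequality now gives the first claim. The second holds because $1-2^{-s}\ge s/2$ on $[0,1]$.
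\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:junta}]
Let $k=\lceil3/\eps^2\rceil$ and assume $n>k$. Number the variables so that $a_i=\|\partial_if\|_2$ is non-increasing. By Theorem~\ref{th:norms}, $\sum_ia_i\le A:=4+2\sqrt2$. Put $s=a_1+\dots+a_k$, so that $a_i\le s/k$ for $i>k$. By \eqref{eq:fourier},
\[
\|f-f_{[k]}\|_2^2\le\sum_{i>k}\sum_{S\ni i}\hat f(S)^2=\frac14\sum_{i>k}a_i^2\le\frac{s(A-s)}{4k}\le\frac{A^2}{16k}<\frac3k\le\eps^2 .
\]
We take $g=f_{[k]}$.
\end{proof}

\section{Approximation of Submodular Functions by Low-Degree Polynomials}\label{sec:poly}

Each first derivative of $f$ is non-increasing. This lets us bound a sum of second derivatives at the cost of the square root of the number of terms.

\begin{lemma}\label{lem:second}
Let $f$ be submodular, $i\in[n]$, $U\subseteq[n]\setminus\{i\}$ and $q\ge1$. Then
\[
\sum_{j\in U}\|\partial_{ij}f\|_q^q\le2^q\sqrt{|U|}\,\|\partial_if\|_{2q}^q .
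\]
\end{lemma}

\begin{proof}
Let $\phi(a)=\mathrm{sign}(a)|a|^q$. Then $|a-b|^q\le2^{q-1}|\phi(a)-\phi(b)|$. This follows from superadditivity of $t\mapsto t^q$ when $a$ and $b$ have the same sign, and from convexity otherwise. The function $h=\phi(\partial_if)$ is non-increasing, so $\E|\partial_jh|=2\hat h(\{j\})$. Therefore
\[
\sum_{j\in U}\|\partial_{ij}f\|_q^q\le2^{q}\sum_{j\in U}\hat h(\{j\})\le2^q\sqrt{|U|}\,\|h\|_2=2^q\sqrt{|U|}\,\|\partial_if\|_{2q}^q.\qedhere
\]
\end{proof}

\subsection{Sparse Approximation in $\ell_2$}

We work with an ordering of the variables that is determined by Fourier coefficients of degree two. A learner will then be able to find it.

\begin{definition}
The ordering $1,\dots,n$ is \emph{admissible} for $f$ if $\sum_{j<i}\|\partial_{ij}f\|_1\le18/\sqrt i$ for all $i$.
\end{definition}

Let $f:\zon\to[0,1]$ be submodular. By Theorem~\ref{th:norms}, every non-empty $U\subseteq[n]$ contains an $i$ with $\|\partial_if\|_2\le8/|U|$. For this $i$, Lemma~\ref{lem:second} gives
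\begin{equation}\label{eq:greedy}
\sum_{j\in U\setminus\{i\}}\|\partial_{ij}f\|_1\le16/\sqrt{|U|}.
\end{equation}
So an admissible ordering exists: fill the positions from last to first, each time applying \eqref{eq:greedy} to the variables not yet placed.

\begin{lemma}\label{lem:tail}
Let $f:\zon\to[0,1]$ be submodular, with its variables in an admissible order. For every integer $m\ge1$ and real $t\ge1$,
\[
\sum_{S:\,|S\setminus[m]|>2t}\hat f(S)^2=O\big(m^{-1/6}\,t^{-7/3}\big).
\]
\end{lemma}

\begin{proof}
Let $a_i=\|\partial_if\|_8$, so $\sum_ia_i\le32$. H\"older's inequality, admissibility and Lemma~\ref{lem:second} with $q=4$ give
\[
\sum_{j<i}\|\partial_{ij}f\|_2^2\le\Big(\sum_{j<i}\|\partial_{ij}f\|_1\Big)^{2/3}\Big(\sum_{j<i}\|\partial_{ij}f\|_4^4\Big)^{1/3}=O\big(i^{-1/6}a_i^{4/3}\big).
\]
The set $H=\{i:a_i>32/t\}$ has fewer than $t$ elements. If $|S\setminus[m]|>2t$, then $S\setminus([m]\cup H)$ has more than $t\geq 1$ elements, and so contains at least $t^2/4$ pairs. Hence, by \eqref{eq:fourier},
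\[
\frac{t^2}4\sum_{S:\,|S\setminus[m]|>2t}\hat f(S)^2\le\frac1{16}\sum_{i>m,\ i\notin H}\ \sum_{j<i}\|\partial_{ij}f\|_2^2=O\Big(m^{-1/6}\,t^{-1/3}\sum_ia_i\Big).\qedhere
\]
\end{proof}

Taking $m=t$ already shows that the Fourier weight above degree $d$ is $O(d^{-5/2})$. To bound the number of terms we use the lemma at all scales together.

\begin{lemma}\label{lem:family}
For an integer $k\ge1$, let $t_\ell=\max\{1,k2^{-\ell/28}\}$ and
\[
\cS_k=\{S\subseteq[n]:\ |S\setminus[2^\ell k]|\le2t_\ell\ \text{ for all integers }\ell\ge0\}.
\]
Then $|\cS_k|\le2^{O(k+\log^2n)}$, and every set in $\cS_k$ has size at most $3k$. For $f$ as in Lemma~\ref{lem:tail}, $\sum_{S\notin\cS_k}\hat f(S)^2=O(k^{-5/2})$.
\end{lemma}

\begin{proof}
The condition for $\ell=0$ gives $|S|\le3k$. By Lemma~\ref{lem:tail}, the weight outside $\cS_k$ is at most a constant times
\[
\sum_{\ell\ge0}(2^\ell k)^{-1/6}(k2^{-\ell/28})^{-7/3}=k^{-5/2}\sum_{\ell\ge0}2^{-\ell/12}.
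\]

To count the sets, recall that for $0<s\le N$ an $N$-element set has at most $(eN/s)^s$ subsets of size at most $s$. There are at most $2^k$ choices for $S\cap[k]$. For the part of $S$ in $(2^\ell k,2^{\ell+1}k]$ there are at most $(e2^\ell k/t_\ell)^{2t_\ell}\le(e4^\ell)^{2t_\ell}$ choices. Only $\ell\le\log n$ matters, and $\sum_{\ell\le\log n}(\ell+1)t_\ell=O(k+\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
The proof of Theorem~\ref{th:junta} gives a set $J$ of size $O(\eps^{-2})$ with $\|f-f_J\|_2\le\eps/2$. Order $J$ admissibly for $f_J$, and apply Lemma~\ref{lem:family} to $f_J$ as a function of $|J|$ variables. For a suitable $k=O(\eps^{-4/5})$, the polynomial $p=\sum_{S\in\cS_k}\hat f(S)\chi_S$ satisfies $\|f_J-p\|_2\le\eps/2$. It has degree at most $3k$ and at most $2^{O(k+\log^2|J|)}=2^{O(\eps^{-4/5})}$ terms. Each coefficient is at most $1$ in absolute value.
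\end{proof}

\subsection{Approximation in $\ell_1$ and Intermediate Norms}

We smooth $f$ in such a way that the error involves only second derivatives, and then split the error according to the position of the variables. The early parts are small in $\ell_1$ and the late parts are small in $\ell_2$. The exponent $3/4$ comes from the position at which the two estimates meet.

\begin{proof}[Proof of Theorem~\ref{th:lq}]
Number the variables so that $\|\partial_if\|_4$ is non-increasing. Then $\|\partial_if\|_4\le16/i$ by Theorem~\ref{th:norms}, and Lemma~\ref{lem:second} gives
\begin{equation}\label{eq:rows}
\sum_{j<i}\|\partial_{ij}f\|_1=O(i^{-1/2}),\qquad\sum_{j<i}\|\partial_{ij}f\|_2^2=O(i^{-3/2}).
\end{equation}
Fix an integer $k\ge2$. Let $w(s)=\Pr[\Bin(s,1/k)\le1]$ and
\begin{equation}\label{eq:smooth}
g=\sum_Sw(|S\setminus[k]|)\,\hat f(S)\chi_S .
\end{equation}

We have $w(0)=w(1)=1$. For $s\ge2$, Taylor's formula for $u\mapsto u^s$ at the point $1-1/k$ gives
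\[
1-w(s)=\binom s2c(s),\qquad\text{where }\ c(s)=2\int_{1-1/k}^1(1-u)u^{s-2}\,du .
\]
Note that $c(s)\le k^{-2}$ and $\binom s2c(s)\le1$. It follows that $f-g=\sum_{k<j<i}R_{ij}$, where
\[
R_{ij}=\sum_{S\ni i,j}c(|S\setminus[k]|)\,\hat f(S)\chi_S=\frac12\,\chi_{\{i,j\}}\int_{1-1/k}^1(1-u)\,T_u\partial_{ij}f\,du .
\]
Here $T_u\chi_S=u^{|S\setminus[k]|}\chi_S$. The operator $T_u$ averages over resampling each variable outside $[k]$ with probability $1-u$, so it does not increase the $\ell_1$ norm. Thus $\|R_{ij}\|_1\le k^{-2}\|\partial_{ij}f\|_1$.

For $m\in\{k,2k,4k,\dots\}$, let $R_m$ be the sum of $R_{ij}$ over the pairs with $k<j<i$ and $m<i\le2m$. By \eqref{eq:rows},
\begin{equation}\label{eq:R1}
\|R_m\|_1=O(m^{1/2}k^{-2}).
\end{equation}
Suppose that $S$ contains $P(S)\ge1$ of these pairs, and let $s=|S\setminus[k]|$. Then $\widehat{R_m}(S)=P(S)c(s)\hat f(S)$. Since $P(S)c(s)\le1$, we have $\widehat{R_m}(S)^2\le k^{-2}P(S)\hat f(S)^2$. Summing over $S$ and using \eqref{eq:fourier} and \eqref{eq:rows} gives
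\begin{equation}\label{eq:R2}
\|R_m\|_2=O(m^{-1/4}k^{-1}).
\end{equation}

By \eqref{eq:R2}, the scales $m>k^{4/3}$ contribute $O(k^{-4/3})$ in total to $\|f-g\|_q$. For the remaining scales let $\sigma=2/q-1$. By H\"older's inequality,
\[
\|R_m\|_q\le\|R_m\|_1^\sigma\|R_m\|_2^{1-\sigma}=O\big(m^{(3\sigma-1)/4}\,k^{-1-\sigma}\big).
\]
The last expression is monotone in $m$. It equals $k^{-1-1/(2q)}$ at $m=k$ and $k^{-4/3}$ at $m=k^{4/3}$. There are $O(\log k)$ such scales, so
\[
\|f-g\|_q=O(k^{-1/\alpha(q)}\log k).
\]
For $q=1$ the bounds \eqref{eq:R1} form a geometric series, and so $\|f-g\|_1=O(k^{-4/3})$. Hence $\|f-g\|_q\le\eps/2$ for some $k=O(\eps^{-\alpha(q)}\log(1/\eps))$, and for some $k=O(\eps^{-3/4})$ when $q=1$.

Finally, $w(s)\le2\,\E[2^{-\Bin(s,1/k)}]\le2e^{-s/(2k)}$. Let $p$ consist of the terms of \eqref{eq:smooth} of degree at most $d=k+\lceil2k\ln(4/\eps)\rceil$. Every omitted term has multiplier at most $\eps/2$, so $\|g-p\|_q\le\|g-p\|_2\le\eps/2$.
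\end{proof}

\section{Applications}\label{sec:apps}

\subsection{PAC Learning}

The algorithm first reduces the number of variables to $\poly(1/\eps)$ by the method of \citet{FKV13} and \citet{FV16}. We include the short argument.

\begin{lemma}\label{lem:find}
Let $f:\zon\to[0,1]$ be submodular. From $\poly(1/\eps)\log n$ random examples, in time $\poly(1/\eps)\cdot\tilde O(n^2)$ and with probability at least $9/10$, one can find a set $I$ of size $\poly(1/\eps)$ with $\|f-f_I\|_2\le2\eps$.
\end{lemma}

\begin{proof}
Let $k=\lceil3/\eps^2\rceil$ and $\tau=\eps^2/k^2$. Estimate all Fourier coefficients of degree one and two to within $\tau/4$. Let $I$ be the union of the sets whose estimate is at least $3\tau/4$ in absolute value. By Parseval's identity, $|I|\le8/\tau^2$.

For $i\notin I$ we have $|\hat f(\{i\})|<\tau$. Since $|\partial_{ij}f|\le2$, for every $j\neq i$ we also have
\[
\sum_{S\ni i,j}\hat f(S)^2=\tfrac1{16}\|\partial_{ij}f\|_2^2\le\tfrac18\|\partial_{ij}f\|_1=\tfrac12|\hat f(\{i,j\})|<\tau/2 .
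\]
Take $J$ with $|J|\le k$ and $\|f-f_J\|_2\le\eps$. The sets not contained in $J$ have total weight at most $\eps^2$. The sets contained in $J$ but not in $I$ have total weight at most $k\tau^2+k^2\tau/2\le2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pac}]
It suffices to achieve error $O(\eps)$. Find $I$ using Lemma~\ref{lem:find}. The Fourier coefficients of $f_I$ on subsets of $I$ are those of $f$, so they can be estimated from examples. All estimates below are accurate with high probability by Hoeffding's inequality and a union bound.

For part 1, estimate each $\|\partial_{ij}f_I\|_1=4|\hat f(\{i,j\})|$ to within $|I|^{-3/2}$. Order $I$ from last to first, each time choosing the variable that minimizes the estimated left side of \eqref{eq:greedy}. Every estimated sum is accurate to within $|I|^{-1/2}$. So the variable placed in position $i$ has true sum at most $16/\sqrt i+2/\sqrt{|I|}\le18/\sqrt i$, and the ordering is admissible for $f_I$.

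Now list the family $\cS_k$ of Lemma~\ref{lem:family} over the ground set $I$, with $k=\lceil\eps^{-4/5}\rceil$. It has $2^{O(\eps^{-4/5})}$ members. Estimate their coefficients to within $\eps/\sqrt{|\cS_k|}$ and output the resulting polynomial. Its $\ell_2$-error is $O(\eps)$.

For part 2, apply the proof of Theorem~\ref{th:lq} to $f_I$. It gives $k\le d=\tilde O(\eps^{-\alpha(q)})$ and a set $A\subseteq I$ with $|A|\le k$ such that
\[
p_A=\sum_{S\subseteq I,\ |S|\le d}w(|S\setminus A|)\,\hat f(S)\chi_S
\]
is within $\ell_q$-distance $\eps$ of $f_I$. Estimate these Fourier coefficients to within $\eps(|I|+1)^{-d/2}$. For each of the at most $(|I|+1)^k$ possible sets $A$, form the estimate of $p_A$ and clip its values to $[0,1]$. One of these candidates has error $O(\eps)$. Using fresh examples, estimate $\E|f-h|^q$ to within $\eps^2$ for every candidate $h$, and output the best one. The cost is $(|I|+1)^{O(d)}\poly(1/\eps)=2^{\tilde O(\eps^{-\alpha(q)})}$.
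\end{proof}

\subsection{Agnostic Learning}

We use two known algorithms.
\begin{itemize}
\item If every function in a class is within $\ell_1$-distance $\eps$ of a polynomial of degree $d$, then $\ell_1$ polynomial regression learns the class agnostically from random examples, with excess $\ell_1$-error $O(\eps)$, in time $\poly(n^d,1/\eps)$ \citep{KKMS08}. See \citet{CKKL12} and \citet{FKV17} for the real-valued setting.
\item The functions of spectral $\ell_1$ norm at most $L$ can be learned agnostically from value queries, with excess $\ell_2$-error $\eps$, in time $\poly(n,L,1/\eps)$ \citep{KM93}. See \citet[Section 5.2]{FKV13}.
\end{itemize}
Theorem~\ref{th:agnostic} follows by combining the first with Theorem~\ref{th:lq} and the second with Theorem~\ref{th:sparse}.

\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{th:lower} is derived from the following embedding. In this section $n$ is even and sufficiently large, and ``measure'' means uniform measure.

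\begin{lemma}\label{lem:embed}
Let $4\le r\le n^{1/4}/100$, $\theta=\lceil n/(2r)+\sqrt n\rceil$ and $\nu=r^2/\sqrt n$. There are disjoint sets $\Gamma_a\subseteq\zon$, a number $\Delta=\Theta(1/(n\log n))$, and monotone submodular functions $f_\xi:\zon\to[0,1]$, indexed by all bit vectors $\xi=(\xi_a)$, such that:
\begin{enumerate}
\item each $\Gamma_a$ has measure at most $2^{-\theta}$, and their union has measure at least $\nu/600$;
\item $f_\xi(x)=f_0(x)-\Delta\xi_a$ for all $x\in\Gamma_a$;
\item for each $x\in\zon$, the value $f_\xi(x)$ depends on at most $2^{O(\sqrt n\log n)}$ bits of $\xi$.
\end{enumerate}
\end{lemma}

\subsection{Embedding Bits into Overlapping Blocks}

We first build a supermodular function $N$ as a sum over random blocks. Its derivatives are $O(\log n)$ at the points that interest us, but can be huge elsewhere. We then modify $N$ away from those points so that all first derivatives are $O(\log n)$ and supermodularity fails by only $O(\log n/\sqrt n)$. A concave function of $|x|$ absorbs this failure.

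\mintitle{Parameters.} Let
\[
\delta=\frac r{\sqrt n},\quad\beta=8\delta,\quad K=\frac1{50\beta},\quad R=\Big\lfloor\frac{\sqrt n}{12000}\Big\rfloor,\quad\lambda=20\ln n,\quad T=\lambda R .
\]
For integers $s$ define
\[
\omega(s)=\min\{1,(1+\beta)^s\},\qquad\psi(s)=\omega(s)/\beta+3\max\{s,0\}.
\]
Call an integer $w$ \emph{central} if $n/2-\sqrt n\le w\le n/2$. The next lemma fixes the number of blocks. Its proof is a calculation with binomial probabilities and appears in Appendix~\ref{app:binomial}.

\begin{lemma}\label{lem:binomial}
There is a positive integer $M\le ne^{5r}$ such that for every central $w$ and $Z\sim\Bin(w,1/r)$,
\[
\nu/110\le M\Pr[Z=\theta]\le\nu,\qquad M\,\E[\omega(Z-\theta)]\le3r,\qquad M\,\E[\psi(Z-\theta)]\le4\sqrt n .
\]
\end{lemma}

\mintitle{The blocks.} Given $B_1,\dots,B_M\subseteq[n]$, write $s_t(x)=|x\cap B_t|-\theta$ and $\omega_t(x)=\omega(s_t(x))$. Call a point $x$ \emph{good} if $|x|$ is central and
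\begin{enumerate}
\item[(G1)] $s_t(x)=0$ for exactly one $t$;
\item[(G2)] $\sum_t\psi(s_t(x))\le T-1$;
\item[(G3)] $\sum_{t:\,i\in B_t}\omega_t(x)\le2\ln n$ for every $i\notin x$.
\end{enumerate}

\begin{lemma}\label{lem:blocks}
The blocks can be chosen so that the good points have measure at least $\nu/600$ and
\begin{equation}\label{eq:expand}
\sum_{t:\,|B_t\cap Y|>K}|B_t\cap Y|\le2|Y|\ln n\qquad\text{for all }Y\subseteq[n]\text{ with }|Y|\le2R .
\end{equation}
\end{lemma}

\begin{proof}
Put each element into each block independently with probability $1/r$. Fix $Y$ with $1\le|Y|\le2R$, and let $X=|B_t\cap Y|$. Then $\E X\le2R/r\le K/15$, so
\[
\E\big[e^{X\cdot\mathbf 1[X>K]}\big]\le1+e^{-K}\E[e^{2X}]\le1+e^{-K+(e^2-1)K/15}\le1+e^{-K/2}.
\]
Also $K/2=\sqrt n/(800r)\ge n^{1/4}/8\ge5r+\ln n\ge\ln M$. So the exponential of the left side of \eqref{eq:expand} has expectation at most $e$, and \eqref{eq:expand} fails for $Y$ with probability at most $en^{-2|Y|}$. By a union bound, it holds for all $Y$ with probability $1-O(1/n)$.

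Now fix $x$ with $|x|$ central, and condition on $s_1(x)=0$. This does not affect the other blocks, so Lemma~\ref{lem:binomial} applies to them.
\begin{itemize}
\item Condition (G1) fails with probability at most $\nu\le10^{-4}$.
\item The sum in (G2) has expectation at most $1/\beta+4\sqrt n=o(T)$. So (G2) fails with probability $o(1)$.
\item For $i\notin x$, the event $i\in B_t$ is independent of $s_t(x)$. The blocks with $t\ge2$ therefore contribute to (G3) a sum of independent $[0,1]$-valued variables with total mean at most $3$. This sum exceeds $2\ln n-1$ with probability at most $e^{3(e-1)+1}n^{-2}$. So (G3) fails with probability $O(1/n)$.
\end{itemize}
Thus $x$ is good with conditional probability at least $1/2$. The same holds with any block in place of the first, and by (G1) the resulting events are disjoint. Hence $x$ is good with probability at least $\nu/220$.

By the central limit theorem, $|x|$ is central on a set of measure at least $0.4$. So the expected measure of the good points is at least $\nu/550$. The outcomes that violate \eqref{eq:expand} contribute only $O(1/n)=o(\nu)$ to this expectation, and the lemma follows.
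\end{proof}

Fix such blocks. An index $a$ is a pair $(t,P)$ with $P\subseteq B_t$ and $|P|=\theta$. Let $\Gamma_{t,P}$ be the set of good points with $x\cap B_t=P$. These sets are disjoint by (G1) and cover the good points. Each has measure at most $2^{-|B_t|}\le2^{-\theta}$. This is property 1 of Lemma~\ref{lem:embed}.

\mintitle{A supermodular function.} For a bit vector $\xi$, let $N=\sum_tN_t$, where
\[
N_t(x)=\begin{cases}\psi(0)+\xi_{t,\,x\cap B_t}&\text{if }s_t(x)=0,\\ \psi(s_t(x))&\text{otherwise.}\end{cases}
\]
For $i\in B_t\setminus x$ and $s=s_t(x)$, the increment $N_t(x+i)-N_t(x)$ lies in
\[
\{\omega(s)\}\ \text{ if }s\le-2,\qquad[\omega(-1),2]\ \text{ if }s=-1,\qquad[2,3]\ \text{ if }s=0,\qquad\{3\}\ \text{ if }s\ge1 .
\]
These ranges are positive, and each ends no later than the next begins. Hence $N$ is monotone and supermodular for every $\xi$. Each increment is at most $3\omega_t(x)$, and $\omega_t\le\beta N_t$. Therefore
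\begin{equation}\label{eq:selfbound}
\sum_t\omega_t(x)\le\beta N(x),\qquad N(x+i)\le(1+3\beta)N(x)\le2N(x).
\end{equation}
Let $x\subseteq y$ and $Y=y\setminus x$, with $|Y|\le2R$. Adding the elements of $Y$ one at a time gives $N_t(y)-N_t(x)\le3\omega_t(y)|B_t\cap Y|$. By \eqref{eq:expand},
\begin{equation}\label{eq:growth}
N(y)-N(x)\le3\sum_{t:\,|B_t\cap Y|\le K}\omega_t(y)\,|B_t\cap Y|+6|Y|\ln n .
\end{equation}

\mintitle{Bounding the derivatives.} Convolution with a linear function is a classical way to cap marginal values \citep{Lov83}. An unrestricted convolution would be dominated by the huge values of $N$ at distant points, so we use a local one:
\[
F(x)=\max\{N(y)-\lambda|y\setminus x|\ :\ y\supseteq x,\ |y\setminus x|\le2R\}.
\]
Clearly $F\ge N\ge0$. The function $F$ is monotone, because if $y$ is feasible for $x$ then $y+i$ is feasible for $x+i$ at no greater cost. The restriction on $|y\setminus x|$ could destroy supermodularity, but it is inactive wherever $F$ is small.

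\begin{lemma}\label{lem:F}
For every $\xi$ the following statements hold.
\begin{enumerate}
\item If $x$ is good, then $F(x)=N(x)\le T$.
\item If $F(x)\le2T$, then $\partial_iF(x)\le\lambda$ for all $i\notin x$, and $\partial_{ij}F(x)\ge0$ for all distinct $i,j\notin x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be good, let $y$ be feasible for $x$, and put $Y=y\setminus x$. If $|B_t\cap Y|\le K$, then $\omega_t(y)\le(1+\beta)^K\omega_t(x)\le2\omega_t(x)$. By \eqref{eq:growth} and (G3),
\[
N(y)-N(x)\le6\sum_{i\in Y}\ \sum_{t:\,i\in B_t}\omega_t(x)+6|Y|\ln n\le18|Y|\ln n\le\lambda|Y| .
\]
So $F(x)=N(x)$, which is at most $T$ by (G1) and (G2).

For part 2, let $y$ attain the maximum in $F(x+i)$, and put $Y=y\setminus(x+i)$. We claim that $|Y|<R$. The set $x\cup Y$ is feasible for $x$, so $N(x\cup Y)\le F(x)+2\lambda R\le4T$. By \eqref{eq:selfbound}, $N(y)\le8T$. The optimality of $y$, together with \eqref{eq:growth} and \eqref{eq:selfbound}, gives
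\[
\lambda|Y|\le N(y)-N(x+i)\le3K\beta N(y)+6|Y|\ln n\le0.48\,\lambda R+0.3\,\lambda|Y| .
\]
This proves the claim. In particular $y$ is feasible for $x$, and so $F(x)\ge F(x+i)-\lambda$.

Let $y'$ attain the maximum in $F(x+j)$. By the claim, applied to both $y$ and $y'$, the set $y\cup y'$ is feasible for $x+i+j$, and $y\cap y'$ is feasible for $x$. The costs of these two sets add up to $\lambda(|y|+|y'|-2|x|-2)$, as do the costs of $y$ and $y'$. Since $N(y\cup y')+N(y\cap y')\ge N(y)+N(y')$, we get $F(x+i+j)+F(x)\ge F(x+i)+F(x+j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
We first cut off the large values of $F$. Define $\Phi:[0,\infty)\to[0,2T]$ by $\Phi(0)=0$ and by letting $\Phi'$ equal $1$ on $[0,T]$, decrease linearly to $0$ on $[T,2T]$, and vanish afterwards. Put $G=\Phi\circ F$. We claim that everywhere
\begin{equation}\label{eq:G}
0\le\partial_iG\le\lambda,\qquad\partial_{ij}G\ge-\lambda^2/T=-\lambda/R .
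\end{equation}
It suffices to check this at points $x$ that omit the differentiated coordinates. If $F(x)>2T$, both derivatives vanish because $F$ is monotone. Otherwise, let $u=F(x)$. By Lemma~\ref{lem:F}, $F(x+i)=u+a$ and $F(x+j)=u+b$ with $a,b\in[0,\lambda]$, and $F(x+i+j)\ge u+a+b$. The first bound follows from $0\le\Phi'\le1$. Since $\Phi'$ is $(1/T)$-Lipschitz,
\[
\partial_{ij}G(x)\ge\Phi(u+a+b)-\Phi(u+a)-\Phi(u+b)+\Phi(u)\ge-ab/T ,
\]
which gives the second.

Next we confine $G$ to the middle layers. Let $z(w)=(w-n/2)/\sqrt n$. Fix a smooth function $\eta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $H(x)=\eta(z(|x|))\,G(x)$. For $i,j\notin x$, writing $\eta_\ell=\eta(z(|x|+\ell))$, we have at $x$
\begin{align*}
\partial_iH&=\eta_1\,\partial_iG+(\eta_1-\eta_0)G,\\
\partial_{ij}H&=\eta_2\,\partial_{ij}G+(\eta_2-\eta_1)(\partial_iG+\partial_jG)+(\eta_2-2\eta_1+\eta_0)G .
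\end{align*}
The first differences of $\eta_\ell$ are $O(1/\sqrt n)$, the second difference is $O(1/n)$, and $0\le G\le2T\le\lambda\sqrt n$. By \eqref{eq:G} there is an absolute constant $C$ such that
\[
|\partial_iH|\le C\lambda,\qquad\partial_{ij}H\ge-C\lambda/\sqrt n .
\]
Moreover, $\partial_{ij}H(x)=0$ when $|z(|x|)|>3$.

Finally we add curvature. Let $V(0)=0$ and
\[
V(w+1)-V(w)=C\lambda\cdot\min\{9,\max\{1,5-z(w)\}\}.
\]
Then $V$ is concave, and $V(w+2)-2V(w+1)+V(w)=-C\lambda/\sqrt n$ whenever $|z(w)|\le3$. Define
\[
f_\xi(x)=\Delta\cdot\big(V(|x|)-H(x)\big),\qquad\Delta=\frac1{9C\lambda n}.
\]
The bounds on $H$ show that $f_\xi$ is monotone and submodular. Since $H$ vanishes at $\emptyset$ and $[n]$, we have $f_\xi(\emptyset)=0$ and $f_\xi([n])\le1$. So the range of $f_\xi$ lies in $[0,1]$.

Property 1 was checked above. At a good point, $H=G=F=N$ by Lemma~\ref{lem:F}, so (G1) gives property 2. The value $F(x)$ is determined by the values of $N$ on a fixed set of at most $(n+1)^{2R}$ points, and each of these values involves at most $M\le ne^{5r}$ bits of $\xi$. This gives property 3.
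\end{proof}

\subsection{Lower Bounds for Learning and Polynomial Approximation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take the functions of Lemma~\ref{lem:embed} with $\xi$ uniformly random. Call the non-empty sets $\Gamma_a$ \emph{cells}, and let $\gamma\ge\nu/600$ be their total measure. Note that $\theta\ge50n^{3/4}$ for every allowed $r$.

Any function $h$ yields a guess for the bit of each cell: guess $\xi_a=1$ if the average of $f_0-h$ over $\Gamma_a$ exceeds $\Delta/2$, and $\xi_a=0$ otherwise. If the guess is wrong, then by Jensen's inequality the average of $|f_\xi-h|^q$ over $\Gamma_a$ is at least $(\Delta/2)^q$. So if the wrongly guessed cells have measure at least $\gamma/8$, then
\[
\|f_\xi-h\|_q\ge\eps_0:=\frac\Delta2\Big(\frac{\nu}{4800}\Big)^{1/q}.
\]
Suppose that the guesses are fixed, and that the bits of cells of total measure at least $\gamma/2$ are uniform and independent. The squares of the cell measures sum to at most $\gamma2^{-\theta}$. Hoeffding's inequality therefore gives
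\begin{equation}\label{eq:hoeffding}
\Pr[\text{the wrongly guessed cells have measure less than }\gamma/8]\le\exp(-\gamma2^\theta/32).
\end{equation}

Let $D=\lfloor2^{\theta/2}\rfloor$, and consider a learner that makes at most $D$ queries. With each answer, reveal all bits of $\xi$ on which it depends. The revealed cells have measure at most $D\cdot2^{O(\sqrt n\log n)}\cdot2^{-\theta}\le\gamma/2$. Conditioned on the revealed bits and the learner's coins, the hypothesis is fixed and the other bits are uniform. By \eqref{eq:hoeffding}, the error is at least $\eps_0$ with probability $1-o(1)$.

Now consider polynomials with at most $D$ non-zero Fourier coefficients. Each is supported on one of at most $2^{nD}$ families of $D$ sets. For a fixed family, the guess for each cell is given by a halfspace in the coefficient space $\R^D$. There are at most $2^n$ cells, so by the Sauer--Shelah lemma at most $(2^n+1)^D$ vectors of guesses occur. This makes $2^{O(nD)}$ vectors in total. By \eqref{eq:hoeffding} and a union bound, some $f_\xi$ is at distance at least $\eps_0$ from all these polynomials. A polynomial of degree $d$ has at most $(n+1)^d$ coefficients, so error below $\eps_0$ also requires degree $\Omega(\theta/\log n)$.

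It remains to choose $r$.
\begin{itemize}
\item For $q\le3/2$ take $r=n^{1/4}/100$. Then $\theta=\Theta(n^{3/4})$ and $\eps_0=\Theta(1/(n\log n))$.
\item For $q>3/2$ take $r=4$. Then $\theta=\Theta(n)$ and $\eps_0=\Theta(n^{-1-1/(2q)}/\log n)$.
\end{itemize}
Let $n$ be the largest even integer with $\eps_0>\eps$. In both cases $n=O(1/\eps)$ and $\theta=\Omega(b)$.
\end{proof}

In $\ell_2$, the middle-layer functions of \citet{FKV13} avoid the logarithmic loss, as \citet{FV15} showed for learning. For completeness we check that they also make Theorem~\ref{th:sparse} tight.

\begin{lemma}\label{lem:spectral-lb}
For every sufficiently small $\eps$ there is a monotone submodular $f$ with range $[0,1]$ such that every $p$ with $\|f-p\|_2\le\eps$ has spectral $\ell_1$ norm $2^{\Omega(\eps^{-4/5})}$ and has $2^{\Omega(\eps^{-4/5})}$ non-zero Fourier coefficients.
\end{lemma}

\begin{proof}
Let $n=2t$. Let $\phi$ take independent random values $\pm1$ on the layer $|x|=t$ and vanish elsewhere, so that $\gamma=\|\phi\|_2^2=\Theta(t^{-1/2})$. Put
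\[
f_0(x)=\frac{\min\{|x|,t\}}{t}-\frac{\mathbf 1[|x|=t]}{4t},\qquad f=f_0-\frac{\phi}{4t}.
\]
The increments of $tf$ equal $1$ below the middle layer, lie in $[1/2,1]$ on entering it, lie in $[0,1/2]$ on leaving it, and vanish above it. So $f$ is monotone and submodular, with range $[0,1]$.

By Hoeffding's inequality and a union bound, we can fix $\phi$ so that $|\E[\phi f_0]|$ and all $|\hat\phi(S)|$ are at most $2^{-n/3}$. If $\|f-p\|_2\le\sqrt\gamma/(8t)=\Theta(t^{-5/4})$, then
\[
2^{-n/3}\|\hat p\|_1\ge|\E[\phi p]|\ge\frac\gamma{4t}-2^{-n/3}-\frac\gamma{8t}.
\]
Hence $\|\hat p\|_1=2^{\Omega(t)}$, and we may take $t=\Theta(\eps^{-4/5})$. Every coefficient of $p$ is at most $\|p\|_2\le2$ in absolute value, so the bound on their number follows.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:binomial}}\label{app:binomial}

Let $p_w(s)=\Pr[\Bin(w,1/r)=s]$. For central $w$ and large $n$, the assumption $r\ge4$ gives
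\[
r\sqrt n\le r\theta-w\le\tfrac43r\sqrt n,\qquad n/3\le w-\theta\le n/2-1 .
\]
Consequently
\begin{align}
\kappa_w:=\frac{p_w(\theta-1)}{p_w(\theta)}&=1+\frac{r\theta-w-1}{w-\theta+1}\in[1+\delta,\ 1+4\delta],\label{eq:kappa}\\
\frac{p_w(\theta)}{p_{w-1}(\theta)}&=1+\frac{r\theta-w}{r(w-\theta)}\in[1,\ 1+4/\sqrt n].\label{eq:shift}
\end{align}

Let $p^*=p_{n/2}(\theta)$. The distribution $p_{n/2}$ is log-concave. Its mode is within $1$ of $n/(2r)$ and has probability at least $1/n$. There are at least $\sqrt n$ integers from the mode to $\theta$ inclusive, each of probability at least $p^*$, so $p^*\le1/\sqrt n$. On the other hand, at most $\sqrt n+2$ steps lead from the mode to $\theta$, and each lowers the probability by a factor of at most $\kappa_{n/2}$. By \eqref{eq:kappa}, $p^*\ge n^{-1}e^{-4\delta(\sqrt n+2)}\ge n^{-1}e^{-5r}$.

Set $M=\lfloor\nu/p^*\rfloor$. Then $M\le ne^{5r}$. Also $M\ge\nu/(2p^*)$, because $\nu/p^*\ge r^2\ge16$. By \eqref{eq:shift}, $e^{-4}p^*\le p_w(\theta)\le p^*$ for all central $w$. Since $2e^4<110$, the first claim follows.

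Log-concavity gives $p_w(\theta+s)\le p_w(\theta)\kappa_w^{-s}$ for every integer $s$. By \eqref{eq:kappa}, $\kappa_w\ge1+\delta$ and $(1+\beta)/\kappa_w\ge(1+8\delta)/(1+4\delta)\ge1+\delta$. Therefore
\[
M\,p_w(\theta+s)\,\omega(s)\le\nu(1+\delta)^{-|s|}\qquad\text{for all integers }s .
\]
Summing over $s$ and using $\nu=r\delta$ gives $M\,\E[\omega(Z-\theta)]\le\nu(1+2/\delta)\le3r$. Finally,
\[
M\,\E[\psi(Z-\theta)]\le\frac{3r}\beta+3\nu\sum_{s\ge1}s(1+\delta)^{-s}=\frac38\sqrt n+3(1+\delta)\sqrt n\le4\sqrt n .
\]
This completes the proof. \qed

\end{document}
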